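# The Price of Nonlinearity in Logistic and Multinomial Logit Bandits Is $\sqrt\kappa$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best known regret bounds for linear logistic and multinomial logit (MNL) bandits either grow polynomially with the number of items or contain a term $d^2\kappa$. Here $d$ is the dimension and $\kappa$ is exponential in the bound $B$ on the parameter norm. We determine the true size of this term. An optimistic algorithm that runs in polynomial time has regret $\tilde O(d\sqrt T+d^2e^{B/2})$, for any number of items, any assortment size $K$, and adversarial contexts and rewards. The previous second-order terms were $d^2e^{B}$ for logistic bandits and $d^2K^2e^{3B}$ for MNL bandits. For constant $K$ and $d\gtrsim B^3$ we prove a matching lower bound, so the minimax regret of logistic bandits is $\tilde\Theta(\min\{T,\,d\sqrt T+d^2\sqrt\kappa\})$. The square root comes from a dimension-free property of the Euclidean ball. The same law holds for general softmax models, and it improves the second-order term for Markov decision processes with MNL transitions.

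## 1 Introduction

In a contextual MNL bandit, a learner repeatedly shows at most $K$ of $N$ items to a customer, who buys one of them or nothing. In the linear version, an item with feature vector $x$ has value $\exp(\langle\theta^\star,x\rangle-b)$. Here $\|x\|\le1$, the unknown parameter satisfies $\|\theta^\star\|\le B$, and $b$ is the utility of buying nothing. Most papers take $b=0$. The case $K=1$ is the logistic bandit.

Purchase probabilities can be exponentially small in $B$, and an item that is rarely bought reveals little. The literature measures this by a constant $\kappa$, the reciprocal of the smallest curvature of the model over the parameter ball. A long line of work moved $\kappa$ out of the leading term and arrived at regret $\tilde O(d\sqrt T+d^2\kappa)$ (Faury et al., 2020; Abeille et al., 2021; Lee and Oh, 2024, 2025). This bound is vacuous until $T$ exceeds $d^2\kappa$.

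Zhang and Luo (2024) removed $\kappa$ altogether, for $b=B$, by treating the linear class as a general value function class. Their best bound, $\tilde O(K^{2.5}\sqrt{dNT})$, pays for the number of items instead. Some exponential dependence on $B$ is unavoidable when $N$ is unrestricted (Dong et al., 2019). To our knowledge, its true size was not known even for $K=1$.

**Contributions.** Let $\kappa_0=e^{B+b}$ be the reciprocal of the smallest possible value. It equals the worst-case $\kappa$ up to a constant when $K=1$, and it is smaller otherwise. We show that the price of nonlinearity is $d^2\sqrt{\kappa_0}$. Table 1 compares our bounds with earlier ones.

- **Upper bound (Section 3).** Optimism over a likelihood-ratio confidence set has regret $\tilde O(d\sqrt T+d^2\sqrt{\kappa_0})$, with no dependence on $N$ or $K$. The leading term is variance-dependent and matches that of Lee and Oh (2025).
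- **Lower bounds (Section 4).** Every algorithm has regret $\tilde\Omega(\min\{T,\,d\sqrt T+d^2\sqrt{\kappa_0/K}\})$, already for a fixed item set and unit rewards. For logistic bandits with $N$ items, the minimax regret is $\min\{T,\sqrt{NT},\sqrt T+\sqrt\kappa\}$ up to factors polynomial in $d$, $B$ and $\log T$. Both statements assume $d\gtrsim B^3$.
- **General softmax models (Section 5).** With $U$ outcomes and no outside option, the price is $d^2\sqrt U e^B$. This is again $d^2$ over the square root of the smallest possible probability.

The square root arises because an optimistic hypothesis can be refuted in two ways. Purchases may occur and contradict it. This happens at the true purchase rate, which can be as low as $1/\kappa_0$. Alternatively, purchases that the hypothesis predicts may fail to occur. We show that the second route is always available at rate $1/\sqrt{\kappa_0}$. Along any long sequence in a Euclidean ball, a parameter that gives the current item value $1$ must typically give earlier items a geometric mean value of about $1/\sqrt{\kappa_0}$ or more.

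**Table 1.** Regret with the worst-case $\kappa$ written out. The notation $\tilde O$ hides polynomials in $B$ and $\log T$; note that $B\le\log\kappa_0$. Lower bounds are capped at $T$.

| Model | Previous upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| Logistic, $b=0$ | $d\sqrt T+d^2e^{B}$ (Faury et al., 2020) | $d\sqrt T+d^2e^{B/2}$ | $d\sqrt T+d^2e^{B/2}$ |
| MNL, $b=0$ | $d\sqrt T+d^2K^2e^{3B}$ (Lee and Oh, 2024, 2025) | $d\sqrt T+d^2e^{B/2}$ | $d\sqrt T+d^2e^{B/2}/\sqrt K$ |
| MNL, $b=B$ | $K^{2.5}\sqrt{dNT}$ (Zhang and Luo, 2024) | $d\sqrt T+d^2e^{B}$ | $d\sqrt T+d^2e^{B}/\sqrt K$ |
| MNL transitions, horizon $H$ | $H^2(d\sqrt T+d^2U^2e^{4B})$ (Li et al., 2024) | $H^2(d\sqrt T+d^2\sqrt Ue^{B})$ | see Section 5 |

**Related works.** Filippi et al. (2010) introduced generalized linear bandits, with $\kappa$ multiplying $\sqrt T$. Faury et al. (2020) made $\kappa$ additive. Abeille et al. (2021) found the instance-optimal leading term and showed that $\kappa$ disappears for special arm sets such as the unit ball. Bae and Lee (2026) improve the leading term for finitely many arms. For MNL bandits, see Agrawal et al. (2019), Chen et al. (2020), Oh and Iyengar (2021), and Perivier and Goyal (2022).

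The algorithm we analyze is not new. Up to the confidence radius, it is the likelihood-based method of Lee, Yun and Jun (2024), in the form used for assortments by Lee and Oh (2025). Our contribution on the upper side is the analysis.

Nearly orthogonal arms were used to prove exponential lower bounds by Dong et al. (2019) for regret and by Jun et al. (2021) for pure exploration. Bakhtiari et al. (2025) prove an exponential lower bound on the eluder dimension. Theorem 9 uses this kind of construction. The factor $d^2$ in Theorem 7 needs a different argument, related in spirit to the burn-in bounds of Rajaraman et al. (2024).

## 2 Notations and Preliminary

**Notations.** All norms are Euclidean, $[N]=\{1,\dots,N\}$, and $u^+=\max\{u,0\}$. We write
$$\psi(u)=\min\{u^2,1\},\qquad D_H^2(p,p')=\sum_i\big(\sqrt{p_i}-\sqrt{p_i'}\big)^2,\qquad \iota=\log(3BT).$$
The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $C$ is a sufficiently large absolute constant.

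Fix known numbers $B\ge1$ and $b\in[0,B]$. Let $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le B\}$, and let $\theta^\star\in\Theta$ be unknown. Let $\mathcal S$ be the family of nonempty subsets of $[N]$ of size at most $K$.

In round $t$, an adaptive adversary reveals features $x_{t,1},\dots,x_{t,N}$ in the unit ball and rewards $r_t\in[0,1]^N$. The value of item $i$ under $\theta$ is $v_{t,i}(\theta)=\exp(\langle\theta,x_{t,i}\rangle-b)$. With the conventions $v_0=1$ and $r_0=0$, define
$$\mu_i(S,v)=\frac{v_i}{1+\sum_{j\in S}v_j}\quad(i\in S\cup\{0\}),\qquad R(S,v,r)=\sum_{i\in S}\mu_i(S,v)\,r_i .$$
The learner picks $S_t\in\mathcal S$ and observes $i_t\sim p_t(\theta^\star)$, where $p_t(\theta)=\mu(S_t,v_t(\theta))$.

Let $R_t^\star=\max_{S\in\mathcal S}R(S,v_t(\theta^\star),r_t)$. The regret is
$$\mathrm{Reg}=\sum_{t=1}^T\big(R_t^\star-R(S_t,v_t(\theta^\star),r_t)\big).$$
We let $\sigma_t^2$ be the variance of $r_{t,i}$ under $i\sim p_t(\theta^\star)$. We let $\rho\in(0,1]$ be any upper bound on all the $R_t^\star$. The learner does not need to know $\rho$, and $\rho=1$ is always valid. Note that $\sigma_t^2\le\rho$.

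The constant $\kappa$ of earlier work is the maximum of $1/(\mu_i\mu_0)$ over $\theta\in\Theta$, assortments, items and rounds. For worst-case features it is of order $\kappa_0=e^{B+b}$ when $K=1$, and of order $K^2e^{3B-b}$ when $K\ge2$.

## 3 Optimism Pays Only $\sqrt{\kappa_0}$

> **Algorithm 1** (Optimism over a likelihood-ratio set)
>
> Set $\beta=8d\iota$. For $t=1,\dots,T$:
> 1. Let $\mathcal L_t(\theta)=-\sum_{s<t}\log p_{s,i_s}(\theta)$ and $\mathcal C_t=\{\theta\in\Theta:\mathcal L_t(\theta)\le\min_\Theta \mathcal L_t+\beta\}$.
> 2. For each item $i$, find $\theta_{t,i}\in\arg\max_{\theta\in\mathcal C_t}\langle\theta,x_{t,i}\rangle$ and set $\tilde v_{t,i}=v_{t,i}(\theta_{t,i})$.
> 3. Show $S_t\in\arg\max_{S\in\mathcal S}R(S,\tilde v_t,r_t)$ and observe $i_t$.

Since $\mathcal L_t$ is convex, each round requires $N+1$ convex programs, which we treat as solved exactly. It also requires one static assortment problem, which takes polynomial time (Rusmevichientong et al., 2010).

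The only probabilistic fact we need is the standard Hellinger guarantee for likelihood sets (see Zhang, 2006). Proofs omitted from this section are in Appendix A.

**Lemma 1.** *With probability at least $1-1/T$, the following holds for all $t\in[T]$: $\theta^\star\in\mathcal C_t$, and every $\theta\in\mathcal C_t$ satisfies $\sum_{s<t}D_H^2(p_s(\theta^\star),p_s(\theta))\le2\beta$.*

### 3.1 From Assortments to Items

We first turn closeness of choice distributions into closeness of individual values. The next lemma plays the role of the reverse Lipschitz inequality of Zhang and Luo (2024), which loses a factor $K^4$. By weighting the items we lose only a constant.

**Lemma 2.** *(a) Let $p,p'$ be positive probability vectors, let $s\in\mathbb R$, and let $\delta_i=\log(p_i'/p_i)+s$. For all weights $\omega_i\ge0$,*
$$\sum_i\min\big\{\omega_i,\;p_i\max\{1,e^{\delta_i}\}\big\}\,\psi(\delta_i)\le56\,D_H^2(p,p')+4\psi(s)\sum_i\omega_i .$$
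*(b) Let $v,v'$ be positive value vectors and $W=1+\sum_{i\in S}v_i$. If $a_i\ge0$ and $\sum_{i\in S}a_i\le1$, then*
$$\frac1W\sum_{i\in S}\min\big\{a_i,\max\{v_i,v_i'\}\big\}\,\psi\Big(\log\frac{v_i'}{v_i}\Big)\le84\,D_H^2\big(\mu(S,v),\mu(S,v')\big).$$

The term $\max\{v_i,v_i'\}$ captures both ways of refuting a hypothesis. An error can be detected when either the true value or the predicted value is large.

### 3.2 Counting Optimistic Errors

The rest of the argument is deterministic. A *record* $k$ consists of a round $t(k)\in[T]$, a weight $\omega_k>0$, a vector $x_k$ with $\|x_k\|\le1$, and a parameter $\theta_k\in\Theta$. A *family* is a finite set of records whose weights sum to at most $1$ in each round. We write $l\prec k$ if $t(l)<t(k)$, and we set
$$\delta_l(\theta)=\langle\theta-\theta^\star,x_l\rangle .$$
In the application, a record is a displayed item together with its optimistic parameter.

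Small errors are handled by the elliptical potential argument (Abbasi-Yadkori et al., 2011).

**Lemma 3.** *Let $\alpha\ge1$. Suppose a family satisfies $\sum_{l\prec k}\omega_l\,\psi(\delta_l(\theta_k))\le\alpha$ for every $k$. Then there is a set of exceptional records of total weight $O(\alpha B^2d\iota)$ such that the remaining records satisfy $|\delta_k(\theta_k)|\le1$ and $\sum_k\omega_k\,\delta_k(\theta_k)^2=O(\alpha d\iota)$.*

Large errors are the source of $\kappa$ in earlier analyses. We control them with the following fact, which does not involve the dimension.

**Lemma 4.** *Let $(X_j,Z_j)$, $j\in[J]$, be pairs of random vectors with $\|X_j\|\le1$ and $\|Z_j\|\le B$. Suppose that*
$$2\langle\mathbb EX_i,\mathbb EZ_j\rangle\le\mathbb E\langle X_i,Z_i\rangle-B-2\qquad\text{for all }i<j.$$
*Then $J\le12B^2+1$.*

*Proof.* Write $\bar x_j=\mathbb EX_j$, $\bar z_j=\mathbb EZ_j$ and $c_j=\mathbb E\langle X_j,Z_j\rangle$. For any vector $y$,
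$$c_j-2\langle y,\bar z_j\rangle=\mathbb E\langle X_j-2y,Z_j\rangle\le\frac B2\Big(1+\mathbb E\|X_j-2y\|^2\Big)\le B+2B\langle y-\bar x_j,y\rangle.\tag{1}$$
Let $\eta=1/(4B)$. Define moving averages by $(y_1,\gamma_1)=(\bar x_1,c_1)$ and
$$(y_j,\gamma_j)=(1-\eta)(y_{j-1},\gamma_{j-1})+\eta(\bar x_j,c_j).$$
Averaging the hypothesis over $i<j$ with the corresponding weights gives $2\langle y_{j-1},\bar z_j\rangle\le\gamma_{j-1}-B-2$. Adding (1) with $y=y_{j-1}$ gives
$$c_j-\gamma_{j-1}+2B\langle\bar x_j-y_{j-1},y_{j-1}\rangle\le-2 .$$
Hence the potential $\Phi_j=\gamma_j+B\|y_j\|^2$ satisfies
$$\Phi_j-\Phi_{j-1}\le-2\eta+B\eta^2\|\bar x_j-y_{j-1}\|^2\le-\frac1{4B}.$$
Since $\Phi_j\in[-B,2B]$, the claim follows. ∎

Without the slack $2$, the pairs $(e_j,Be_j)$ would form an arbitrarily long sequence. Lemma 4 leads to our main technical result.

**Lemma 5.** *Let $\alpha\ge1$, $\rho\in(0,1]$ and $b\in\mathbb R$. Suppose each record $k$ of a family comes with a function $v_k(\theta)=\exp(\langle\theta,x_k\rangle-b_k)$, where $b_k\le b$, and with a number $0<a_k\le\min\{\rho,v_k(\theta_k)\}$. Suppose that every $k$ satisfies $\delta_k(\theta_k)>1$ and*
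$$\sum_{l\prec k}\omega_l\min\Big\{1,\frac{\max\{v_l(\theta^\star),v_l(\theta_k)\}}{a_l}\Big\}\,\psi(\delta_l(\theta_k))\le\alpha.\tag{2}$$
*Then $\sum_k\omega_k=O\big(\alpha B^3d\iota\,(1+\sqrt{\rho e^{B+b}})\big)$.*

### 3.3 The Regret Bound

We charge the regret of each round to the displayed items. Lemma 3 handles items whose value is overestimated by a factor of at most $e$, and Lemma 5 handles the others.

**Theorem 6.** *For every $N$ and $K$, with probability at least $1-1/T$, Algorithm 1 ensures*
$$\mathrm{Reg}=O\Bigg(d\iota\sqrt{\sum_{t=1}^T\sigma_t^2}\;+\;B^3d^2\iota^2\big(1+\sqrt{\rho\kappa_0}\big)\Bigg).$$
*In particular, $\mathbb E[\mathrm{Reg}]=\tilde O(d\sqrt T+d^2\sqrt{\kappa_0})$.*

Some papers define the curvature constant at $\theta^\star$ rather than over the ball. The same algorithm adapts to this quantity as well. If all true values are at least $v_{\min}\le1$, then (2) implies the hypothesis of Lemma 3 with $\alpha/v_{\min}$. So $1+\sqrt{\rho\kappa_0}$ may be replaced by $1/v_{\min}$ whenever that is smaller.

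## 4 Lower Bounds

Our hard instances use the configuration for which (1) is tight. Let $L=\frac12\log(\rho\kappa_0/K)$ and assume $L>0$. Then $q=L/B\in(0,1]$. For $a,z$ in the unit ball of $\mathbb R^{d-1}$, set
$$x(a)=\big(\sqrt{1-q},\,\sqrt q\,a\big),\qquad\theta(z)=B\big(-\sqrt{1-q},\,\sqrt q\,z\big).$$
Then $\|x(a)\|\le1$ and $\|\theta(z)\|\le B$, and
$$\exp\big(\langle\theta(z),x(a)\rangle-b\big)=\frac\rho K\,e^{-L(1-\langle a,z\rangle)}.\tag{3}$$
All rewards in this section equal $1$. The proofs are in Appendix B.

### 4.1 Many Items

We let $a$ and $z$ range over a hypercube. The learner then needs about $d^2/L^4$ purchases to find an item whose correlation with $z$ exceeds $1/L$. Until it finds one, purchases arrive at rate $O(\rho e^{-L})$.

**Theorem 7.** *Suppose $\rho\kappa_0\ge e^6K$, $d\ge CB^3$ and $N\ge K2^d$. For every $T$ and every algorithm, there is an instance with a fixed context and optimal revenue at most $\rho$ on which*
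$$\mathbb E[\mathrm{Reg}]=\Omega\Big(\min\Big\{\rho T,\;d\sqrt{\rho T}+\frac{d^2}{B^4}\sqrt{\frac{\rho\kappa_0}K}\Big\}\Big).$$

Theorems 6 and 7, together with the trivial bound $\mathrm{Reg}\le\rho T$, give the minimax rate.

**Corollary 8.** *Let $K$ be constant, let $N$ be unrestricted, and suppose $\rho\kappa_0\ge e^6K$ and $d\ge CB^3$. The minimax regret over instances with optimal revenue at most $\rho$ is*
$$\tilde\Theta\Big(\min\big\{\rho T,\;d\sqrt{\rho T}+d^2\sqrt{\rho\kappa_0}\big\}\Big),$$
*and Algorithm 1 attains it. For logistic bandits with $\rho=1$, this is $\tilde\Theta(\min\{T,\,d\sqrt T+d^2\sqrt\kappa\})$.*

### 4.2 Few Items

The factor $\sqrt{\kappa_0}$ does not require $2^d$ items.

**Theorem 9.** *Suppose $K=1$, $\kappa_0\ge e^6$, $d\ge CB^3$ and $N\ge100$. There is a number $n^\star=\Omega\big(d\sqrt{\kappa_0}/(B^2\log(d\kappa_0))\big)$, with $n^\star\ge\sqrt{\kappa_0}$, such that the worst-case expected regret of every algorithm is*

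- *(a) $\Omega(\min\{T,N,n^\star\})$ with a fixed context, for any $b$;*
- *(b) $\Omega(\min\{T,\sqrt{NT},n^\star\})$ with contexts chosen in advance, for $b=0$.*

By part (a), any bound of the kind proved by Zhang and Luo (2024), sublinear in $T$ and polynomial in $d$ and $B$, must depend polynomially on $N$.

For logistic bandits with $b=0$, SquareCB (Foster and Rakhlin, 2020) run on a net of $\Theta$ has regret $\tilde O(\sqrt{dNT})$, and $\Omega(\sqrt T)$ is the classical two-armed lower bound. With Theorem 6 and part (b), the minimax regret is therefore
$$\min\{T,\;\sqrt{NT},\;\sqrt T+\sqrt\kappa\}$$
up to factors polynomial in $d$, $B$ and $\log T$.

The proof of part (a) also shows that the norm bounds are essential. Suppose we assume only that $|\langle\theta,x\rangle|\le B$. We may then run that proof with $x(a)=(1,a)$, $\theta(z)=(b-L,Lz)$ and $L=B+b-1$. This raises $n^\star$ to order $d\kappa_0$, up to logarithms. So no analysis that uses only the range of the utilities can give the square root.

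## 5 General Softmax Models

Lemma 5 is not specific to assortments. Let an *action* be a list of at most $U$ outcomes, with features $x_i$ in the unit ball and rewards in $[0,1]$. Playing it produces outcome $i$ with probability proportional to $\exp\langle\theta^\star,x_i\rangle$. The smallest possible probability is of order $1/(Ue^{2B})$.

Let $p_t(\theta)$ be the outcome distribution of the action played in round $t$, and define $\mathcal C_t$ as in Algorithm 1.

**Theorem 10.** *However the actions are chosen, with probability at least $1-1/T$ we have $\theta^\star\in\mathcal C_t$ for all $t$, and every sequence $\theta_t\in\mathcal C_t$ satisfies*
$$\sum_{t=1}^T\mathrm{TV}\big(p_t(\theta_t),p_t(\theta^\star)\big)=O\Big(d\iota\sqrt{BT}+B^4d^2\iota^2\sqrt U\,e^B\Big).$$

**Corollary 11.**

- *(Softmax bandits) With adversarial finite action sets, optimism has expected regret $\tilde O(d\sqrt T+d^2\sqrt Ue^B)$. If $B\ge3$, $2\le U\le e^{2B}$ and $d\ge CB^3$, then the minimum of this bound and $T$ is minimax optimal up to polynomials in $B$ and $\log T$.*
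- *(MNL transitions) Consider a finite episodic Markov decision process with horizon $H$ and known rewards in $[0,1]$. Suppose the transition at step $h$ is a softmax over at most $U$ known next states, with parameter $\theta_h^\star\in\Theta$ (Hwang and Oh, 2023). Over $T$ episodes, optimism has expected regret $\tilde O\big(H^2(d\sqrt T+d^2\sqrt Ue^B)\big)$.*

The proofs are in Appendix C. Unlike Algorithm 1, the two algorithms in Corollary 11 solve nonconvex problems, and we make no claim about their running time.

Two questions remain open. For large assortments, the second-order terms of Theorems 6 and 7 differ by $\sqrt K$. We have also not determined the rate when $d$ is small compared with $B^3$.

## Appendix A. Omitted Details in Section 3

### A.1 Proof of Lemma 1

Fix $\theta$ and write $D_s(\theta)=D_H^2(p_s(\theta^\star),p_s(\theta))$. Conditionally on everything before $i_s$,
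$$\mathbb E\sqrt{p_{s,i_s}(\theta)/p_{s,i_s}(\theta^\star)}=1-\tfrac12D_s(\theta)\le e^{-D_s(\theta)/2}.$$
So $\exp\big(\frac12\sum_{s<t}D_s(\theta)-\frac12(\mathcal L_t(\theta)-\mathcal L_t(\theta^\star))\big)$ is a supermartingale that starts at $1$.

Take a $1/T$-net of $\Theta$ of size at most $(3BT)^d$. By Ville's inequality and a union bound, with probability at least $1-1/T$, all net points and all $t$ satisfy
$$\sum_{s<t}D_s(\theta)\le \mathcal L_t(\theta)-\mathcal L_t(\theta^\star)+2(d+1)\iota .$$
Each log-probability is $2$-Lipschitz in $\theta$. Passing to the nearest net point therefore changes $\mathcal L_t$ by at most $2$, and changes each $D_s$ by at most $2/T$. Thus every $\theta\in\Theta$ satisfies
$$0\le\sum_{s<t}D_s(\theta)\le \mathcal L_t(\theta)-\mathcal L_t(\theta^\star)+\beta .$$
Taking $\theta$ to be a minimizer of $\mathcal L_t$ shows that $\theta^\star\in\mathcal C_t$. For $\theta\in\mathcal C_t$, the right-hand side is at most $2\beta$. ∎

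### A.2 Proof of Lemma 2

For $y\ge0$ we have $1-e^{-y/2}\ge(1-e^{-1/2})\min\{y,1\}$. Hence, for all $u,u'>0$,
$$\max\{u,u'\}\,\psi\big(\log(u'/u)\big)\le7\big(\sqrt u-\sqrt{u'}\big)^2.\tag{4}$$

(a) Fix $i$. If $|s|\ge\frac12\min\{|\delta_i|,1\}$, then $\psi(\delta_i)\le4\psi(s)$, so the $i$-th term is at most $4\omega_i\psi(s)$.

Otherwise $|s|<\frac12$ and $|\delta_i-s|\ge\frac12|\delta_i|$. Then $\psi(\delta_i)\le4\psi(\log(p_i'/p_i))$, and
$$p_i\max\{1,e^{\delta_i}\}=\max\{p_i,e^sp_i'\}\le2\max\{p_i,p_i'\}.$$
By (4), the $i$-th term is at most $56(\sqrt{p_i}-\sqrt{p_i'})^2$. Summing over $i$ proves (a).

(b) Apply (a) with $p=\mu(S,v)$, $p'=\mu(S,v')$, $s=\log(p_0/p_0')$, $\omega_0=0$ and $\omega_i=a_i/W$. Then $\delta_i=\log(v_i'/v_i)$ and $p_i=v_i/W$, so the two left-hand sides agree. Moreover $\sum_i\omega_i\le1/W=p_0$, and (4) gives $4p_0\psi(s)\le28D_H^2(p,p')$. ∎

### A.3 Proof of Lemma 3

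For any family and any $\lambda>0$, let
$$V_t=\lambda I+\sum_{t(l)<t}\omega_lx_lx_l^\top,\qquad m_t=\sum_{t(k)=t}\omega_k\|x_k\|^2_{V_t^{-1}}.$$
We have $\det V_{t+1}\ge(1+m_t)\det V_t$ and $V_{T+1}\preceq(\lambda+T)I$. Hence
$$\sum_t\min\{1,m_t\}\le2d\log(1+T/\lambda).\tag{5}$$

First take $\lambda=1$, so that $m_t\le1$. Since $|\delta_l(\theta)|\le2B$, we have $\delta_l(\theta)^2\le4B^2\psi(\delta_l(\theta))$. The hypothesis then gives
$$\|\theta_k-\theta^\star\|^2_{V_{t(k)}}\le4B^2+4B^2\alpha\le8B^2\alpha.$$
Call $k$ *exceptional* if $8B^2\alpha\|x_k\|^2_{V_{t(k)}^{-1}}>1$. By (5), the exceptional records have total weight at most $16B^2\alpha d\log(1+T)$. If $l$ is not exceptional and $t(l)\le t(k)$, then $V_{t(l)}\preceq V_{t(k)}$, and Cauchy–Schwarz gives $|\delta_l(\theta_k)|\le1$.

Now delete the exceptional records, and redefine $V_t$ and $m_t$ on the remaining family with $\lambda=1/(4B^2)$. The truncation in $\psi$ is no longer active, so $\|\theta_k-\theta^\star\|^2_{V_{t(k)}}\le1+\alpha\le2\alpha$. In each round, therefore,
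$$\sum_{t(k)=t}\omega_k\,\delta_k(\theta_k)^2\le\min\{1,2\alpha m_t\}\le2\alpha\min\{1,m_t\}.$$
Summing over $t$ and using (5) finishes the proof. ∎

### A.4 Proof of Lemma 5

Let $\Gamma=1+\sqrt{\rho e^{B+b}}$, and define
$$g_l(\theta)=\langle\theta,x_l\rangle-\tfrac12\langle\theta_l,x_l\rangle+\tfrac B2 .$$
Then $g_l(\theta)\le2B$ on $\Theta$, and $g_l(\theta)-g_l(\theta^\star)=\delta_l(\theta)$. Since $a_l\le\sqrt{\rho\,v_l(\theta_l)}$,
$$\frac{v_l(\theta)}{a_l}\ge\frac{e^{g_l(\theta)}}{\sqrt{\rho e^{B+b_l}}}\ge\frac{e^{g_l(\theta)}}\Gamma.\tag{6}$$
Call $l$ *visible* if $g_l(\theta^\star)\ge-3$, and *hidden* otherwise.

**Visible records.** By (2) and (6), these satisfy the hypothesis of Lemma 3 with $e^3\Gamma\alpha$ in place of $\alpha$. All of them are exceptional, because $\delta_k(\theta_k)>1$. Their total weight is thus $O(\Gamma\alpha B^2d\iota)$.

**Hidden records.** Suppose $l\prec k$, $l$ is hidden, and $g_l(\theta_k)>-2$. Then $\delta_l(\theta_k)>1$. By (6), the record $l$ contributes at least $\omega_l/(e^2\Gamma)$ to the sum in (2). So for every $k$,
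$$\sum_{l\prec k,\ l\text{ hidden}}\omega_l\,\mathbf 1\{g_l(\theta_k)>-2\}\le e^2\Gamma\alpha.\tag{7}$$

Let $n=4e^2B\Gamma\alpha$. Scan the rounds in order and collect their hidden records into blocks. Close a block at the end of the first round in which its weight reaches $n$. This produces $J$ blocks with weights in $[n,n+1]$, and a remainder of weight less than $n$.

Let $(X_j,Z_j)=(x_k,\theta_k)$, where $k$ is drawn from block $j$ with probability proportional to $\omega_k$. Fix $i<j$ and a record $k$ in block $j$. By (7), the weighted mean of $g_l(\theta_k)$ over $l$ in block $i$ is at most
$$-2+(2B+2)\,\frac{e^2\Gamma\alpha}{n}\le-1 .$$
Averaging over $k$ in block $j$ gives
$$\langle\mathbb EX_i,\mathbb EZ_j\rangle-\tfrac12\mathbb E\langle X_i,Z_i\rangle+\tfrac B2\le-1 .$$
This is the hypothesis of Lemma 4, so $J\le12B^2+1$. The hidden records therefore have total weight at most $(J+1)(n+1)=O(B^3\Gamma\alpha)$. ∎

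### A.5 Proof of Theorem 6

We work on the event of Lemma 1. Fix a round with $R_t^\star>0$, since other rounds have no regret, and drop the index $t$. Write
$$v=v(\theta^\star),\quad W=1+\sum_{i\in S}v_i,\quad R=R(S,v,r),\quad\tilde R=R(S,\tilde v,r),\quad c_i=r_i-\tilde R .$$
Since $\theta^\star\in\mathcal C_t$, we have $\delta_i:=\log(\tilde v_i/v_i)\ge0$.

**Regret decomposition.** We use two standard facts (Agrawal et al., 2019).

First, every item in an optimal assortment has reward at least the optimal revenue. This is clear for a singleton. In a larger assortment, removing an item that violates it would raise the revenue. Thus $c_i\in[0,1]$ for all $i\in S$.

Second, $\tilde R\ge R^\star$. Indeed, by the first fact, a truly optimal assortment $S^\star$ satisfies
$$\sum_{i\in S^\star}\tilde v_i(r_i-R^\star)\ge\sum_{i\in S^\star}v_i(r_i-R^\star)=R^\star,$$
which means that $R(S^\star,\tilde v,r)\ge R^\star$. In particular $\tilde R>0$, and hence $R>0$.

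The definition of revenue gives $\sum_{i\in S}\tilde v_ic_i=\tilde R$ and $\sum_{i\in S}v_ic_i=\tilde R-W(\tilde R-R)\le R$. Since $R\le R^\star\le\tilde R$,
$$R^\star-R\le\frac{R^\star}{\tilde R}(\tilde R-R)=\sum_{i\in S}\frac{R^\star}{\tilde R}\cdot\frac{(\tilde v_i-v_i)c_i}W.\tag{8}$$
Each pair $(t,i)$ with $i\in S_t$ and $c_i>0$ becomes a record, with vector $x_{t,i}$ and parameter $\theta_{t,i}\in\mathcal C_t$. We split these records into two families.

**Records with $\delta_i>1$.** Set $a_i=\tilde v_ic_iR^\star/\tilde R$ and $\omega_i=a_i/W$. Then $\sum_ia_i\le R^\star\le\rho$ and $a_i\le\tilde v_i$. The term of item $i$ in (8) is at most $\omega_i$.

Applying Lemma 2(b) in each earlier round, and then Lemma 1, gives (2) with $\alpha=168\beta$. By Lemma 5, these records contribute $O\big(B^3d^2\iota^2(1+\sqrt{\rho\kappa_0})\big)$ in total.

**Records with $\delta_i\le1$.** Set $a_i=v_i\min\{1,c_i/R\}$ and $\omega_i=a_i/W$. Then $\sum_ia_i\le1$ and $a_i\le v_i$. Lemmas 2(b) and 1 therefore give the hypothesis of Lemma 3 with $\alpha=168\beta$.

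Since $e^{\delta_i}-1\le2\delta_i$, the term of item $i$ in (8) is at most $2v_ic_i\delta_i/W$. This is at most $2\omega_i$, so the exceptional records contribute $O(B^2d^2\iota^2)$.

For the other records, the bounds $0\le c_i\le r_i-R$ and $\sum_iv_ic_i\le R$ give, in each round,
$$\sum_i\frac{(v_ic_i/W)^2}{\omega_i}=\frac1W\sum_iv_ic_i\max\{c_i,R\}\le\frac1W\Big(\sum_{i\in S}v_i(r_i-R)^2+R^2\Big)=\sigma_t^2 .$$
By Cauchy–Schwarz and Lemma 3, their total contribution is at most
$$2\Big(\sum_t\sigma_t^2\Big)^{1/2}\Big(\sum_k\omega_k\,\delta_k(\theta_k)^2\Big)^{1/2}=O\Big(d\iota\sqrt{\textstyle\sum_t\sigma_t^2}\Big).$$

Adding the three contributions proves the high-probability bound. The failure event adds at most $1$ to the expected regret. ∎

## Appendix B. Omitted Details in Section 4

Both proofs use the following estimate. Suppose the log-value of each displayed item $i$ changes by $u_i$, where $|u_i|\le\bar u\le1$, and set $u_0=0$. The old and new choice distributions $p$ and $p'$ then satisfy
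$$\mathrm{KL}(p\,\|\,p')=\log\mathbb E_pe^{u}-\mathbb E_pu\le\mathbb E_p[e^u-1-u]\le\bar u^2(1-p_0).\tag{9}$$

### B.1 Proof of Theorem 7

Here $3\le L\le B$. Let $m=d-2$ and $\mathcal Q=\{\pm1/\sqrt m\}^m$, and fix $\lambda\in(0,L]$.

Map each point $a\in\mathcal Q$ to the unit vector $(\sqrt{1-\lambda/L},\sqrt{\lambda/L}\,a)$ and apply (3). Under the parameter indexed by $z\in\mathcal Q$, the item indexed by $a\in\mathcal Q$ then has value
$$\frac\rho K\,e^{-\lambda(1-\langle a,z\rangle)}.$$
The context contains at least $K$ copies of each such item. The optimal revenue is $\rho/(1+\rho)$. An assortment of total value $V$ has purchase probability at most $V\le\rho$ and regret at least $(\rho-V)/4$.

Draw $z$ uniformly from $\mathcal Q$. It suffices to bound the average regret of a deterministic algorithm from below. Let $\tau\le T$ be a stopping time, $Y$ the transcript up to $\tau$, and $\Pi$ the number of purchases in $Y$. Let $P_z$ be the law of $Y$ given $z$.

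**Information is limited by purchases.** Let $z^{(j)}$ be $z$ with coordinate $j$ flipped. The logarithmic Sobolev inequality on the cube (Gross, 1975) states that every real function $f$ satisfies
$$\mathbb E[f^2\log f^2]-\mathbb E[f^2]\log\mathbb E[f^2]\le\tfrac12\sum_j\mathbb E\big(f(z)-f(z^{(j)})\big)^2 .$$
We use it to bound mutual information, in the manner of Aras et al. (2019). Take $f(z)=\sqrt{P_z(y)}$, sum over $y$, and use $D_H^2\le\mathrm{KL}$. This gives
$$I(z;Y)\le\tfrac12\sum_j\mathbb E\,\mathrm{KL}(P_z\,\|\,P_{z^{(j)}}).$$
A flip changes every log-value by $2\lambda/m\le1$ in absolute value. By (9) and the chain rule,
$$I(z;Y)\le\frac{2\lambda^2}m\,\mathbb E[\Pi].\tag{10}$$

**Correlation is limited by information.** Let $A(Y)\subseteq\mathcal Q$ have at most $n$ points. Let $\xi=\max_{a\in A(Y)}\langle a,z\rangle^+$, with $\xi=0$ if $A(Y)$ is empty. If $z$ were independent of $Y$, we would have $\mathbb Ee^{s\xi}\le(n+1)e^{s^2/(2m)}$ for all $s>0$. The Donsker–Varadhan inequality, optimized over $s$ as in Russo and Zou (2016), gives
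$$\mathbb E\,\xi\le\sqrt{\frac{2\big(I(z;Y)+\log(n+1)\big)}m}.\tag{11}$$

**The term $d\sqrt{\rho T}$.** Take $\tau=T$ and $\lambda=\min\{1,m/(8\sqrt{\rho T})\}$. Since $\mathbb E[\Pi]\le\rho T$, (10) gives $I(z;Y)\le m/32$.

Fix a round and one of the $K$ slots, and let $A(Y)$ contain the item in that slot, if there is one. By (11), $\mathbb E\,\xi\le\frac12$. The value in the slot falls short of $\rho/K$ by at least
$$\frac\rho K\big(1-e^{-\lambda(1-\xi)}\big)\ge\frac{\rho\lambda(1-\xi)}{2K}.$$
Summing over slots and rounds gives
$$\mathbb E[\mathrm{Reg}]\ge\rho\lambda T/16=\Omega\big(\min\{\rho T,d\sqrt{\rho T}\}\big).$$

**The term $d^2\sqrt{\rho\kappa_0/K}$.** Take $\lambda=L$, and set
$$M=\Big\lfloor\frac{m^2}{100L^4}\Big\rfloor,\qquad T_0=\min\Big\{T,\Big\lfloor\frac{Me^{L-1}}{4\rho}\Big\rfloor\Big\}.$$
Let $\tau$ be the earlier of $T_0$ and the time of the $M$-th purchase. By (10), $I(z;Y)\le m/(50L^2)$.

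Let $A(Y)$ be the set of all items shown up to time $\tau$. Its size is at most $n=KT_0\le m^2e^{2B}$, where we used $K/\rho=\kappa_0e^{-2L}$. The assumption $d\ge CB^3$ gives $\log(n+1)\le m/(100L^2)$. By (11), $\mathbb E\,\xi\le1/(4L)$.

Call a round *poor* if every item shown in it has $\langle a,z\rangle\le1/L$. We apply Markov's inequality twice.

- With probability at least $3/4$, all rounds up to $\tau$ are poor.
- A poor round has purchase probability at most $\rho e^{1-L}$, so the poor rounds among the first $T_0$ contain at most $M/4$ purchases in expectation. With probability at least $3/4$, they contain fewer than $M$.

When both events occur, $\tau=T_0$ and all of the first $T_0$ rounds are poor. Each poor round has regret at least $\rho(1-e^{-2})/4\ge\rho/5$. Therefore
$$\mathbb E[\mathrm{Reg}]\ge\rho T_0/10=\Omega\big(\min\{\rho T,\,d^2e^L/L^4\}\big).$$
Since $e^L=\sqrt{\rho\kappa_0/K}$ and $L\le B$, the larger of the two bounds proves the theorem. ∎

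### B.2 Proof of Theorem 9

Use (3) with $\rho=K=1$, so that $e^L=\sqrt{\kappa_0}$ and $L\ge3$. Set
$$\varepsilon^2=\frac{5\log(d\kappa_0)}{d-1},\qquad n^\star=\frac{e^L}{(L\varepsilon)^2}.$$
Since $d\ge CB^3$, we have $L\varepsilon\le1$ and $100\le n^\star\le d\kappa_0$. For any $n\le n^\star$, there are unit vectors $a_1,\dots,a_n\in\mathbb R^{d-1}$ with $|\langle a_i,a_j\rangle|\le\varepsilon$ for all $i\ne j$. Indeed, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

Call the items $x(a_j)$ *candidates*. Let $P_0$ be the law of the interaction under $\theta(0)$, and $P_j$ its law under $\theta(a_j)$. Under $P_0$, every candidate has log-value $-L$. Under $P_j$, candidate $j$ has log-value $0$, and the other candidates have log-values within $L\varepsilon$ of $-L$.

**Claim.** *Suppose that, under $P_0$, candidates are shown at most $n/50$ times in expectation during the first $T'$ rounds. Then there is a $j$ such that, with probability at least $1/2$ under $P_j$, candidate $j$ is never shown in those rounds.*

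To prove the claim, choose a candidate $j$ that is shown at most $1/50$ times in expectation under $P_0$. Each display of $j$ adds at most $\log2$ to $\mathrm{KL}(P_0\|P_j)$. By (9), each display of another candidate adds at most $(L\varepsilon)^2e^{-L}\le1/n$. The only other item used below has the same value under all these parameters and adds nothing. So the divergence over the first $T'$ rounds is at most $1/25$. By Pinsker's inequality, $j$ is shown under $P_j$ with probability at most $1/50+\sqrt{1/50}<1/2$.

**(a)** Let $n=\min\{N,\lfloor n^\star\rfloor\}$, and let the context consist of the candidates, padded with copies. The claim applies with $T'=\min\{T,\lfloor n/50\rfloor\}$. Under $P_j$, each round without candidate $j$ has regret at least $1/5$. So the expected regret is at least $T'/10$.

**(b)** Now $b=0$, so $q=1/2$ and $B\ge6$. The *safe item* $(\sqrt2/B,0,\dots,0)$ has log-value $-1$ under every $\theta(z)$. Set
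$$n_0=\min\{T,\sqrt{NT},n^\star\},\qquad g=\min\{N-1,\lfloor n_0\rfloor\},\qquad G=\lfloor n_0/g\rfloor,\qquad n=Gg.$$
Then $n_0/2\le n\le n_0$.

Split the candidates into $G$ groups of size $g$. Make the groups available one after another, each for $\ell=\lfloor T/G\rfloor$ rounds. Fill all other positions and rounds with the safe item. If $g=\lfloor n_0\rfloor$, then $G=1$ and $\ell=T\ge n_0$. Otherwise $\ell\ge T(N-1)/(2n_0)\ge n_0/4$.

Under $P_0$, each display of a candidate has regret at least $1/5$. So either the expected regret under $P_0$ is at least $n/250$, or the claim applies with $T'=T$. In the second case, under $P_j$ and with probability at least $1/2$, the learner misses candidate $j$ in all $\ell$ rounds in which it is available. Each such round has regret at least $1/5$. In both cases the expected regret is $\Omega(n_0)$. ∎

## Appendix C. Omitted Details in Section 5

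### C.1 Proof of Theorem 10

Lemma 1 holds with the same proof, and we work on its event. Fix a round. Let $p=p_t(\theta^\star)$ and $\bar x=\sum_ip_ix_i$, and let $h\le\log U$ be the entropy of $p$. Define
$$v_i(\theta)=\exp\big(\langle\theta,x_i-\bar x\rangle-h\big),\qquad\delta_i(\theta)=\langle\theta-\theta^\star,x_i-\bar x\rangle .$$
For $p'=p_t(\theta)$, substituting the softmax formula gives
$$v_i(\theta^\star)=p_i,\qquad\delta_i(\theta)=\log(p_i'/p_i)+\mathrm{KL}(p\|p'),\qquad v_i(\theta)=p_ie^{\delta_i(\theta)}\ge p_i'.\tag{12}$$

Let $u_i=\log(p_i/p_i')$, so that $|u_i|\le4B$. Then
$$\mathrm{KL}(p\|p')=\sum_ip_i(u_i-1+e^{-u_i}),\qquad D_H^2(p,p')=\sum_ip_i(1-e^{-u_i/2})^2 .$$
Checking the ranges $u<-1$, $|u|\le1$ and $u>1$ shows that $u-1+e^{-u}=O(1+u^+)\cdot(1-e^{-u/2})^2$. Hence $\mathrm{KL}(p\|p')=O(B)\,D_H^2(p,p')$.

Apply Lemma 2(a) with $s=\mathrm{KL}(p\|p')$, and note that $\psi(s)\le s$. Whenever $\sum_i\omega_i\le1$, we obtain
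$$\sum_i\min\big\{\omega_i,\max\{v_i(\theta^\star),v_i(\theta)\}\big\}\,\psi(\delta_i(\theta))=O(B)\,D_H^2(p,p').\tag{13}$$

Let $\tilde p=p_t(\theta_t)$. For each $i$ with $\tilde p_i>p_i$, create a record with vector $(x_i-\bar x)/2$, parameter $2\theta_t$, offset $h$, and $a_i=\omega_i=\tilde p_i$. We apply Lemmas 3 and 5 with true parameter $2\theta^\star$ and radius $2B$, so that their functions $v_k$ and $\delta_k$ agree with those above. By (12), $a_i\le\min\{1,v_i(\theta_t)\}$ and
$$\mathrm{TV}(\tilde p,p)=\sum_{i:\,\tilde p_i>p_i}\tilde p_i\Big(1-\frac{p_i}{\tilde p_i}\Big)\le\sum_{i:\,\tilde p_i>p_i}\omega_i\min\{\delta_i(\theta_t),1\}.$$
By (13) and Lemma 1, condition (2) holds with $\alpha=O(B\beta)$.

For the records with $\delta_i(\theta_t)>1$, Lemma 5 with $\rho=1$ and $b=\log U$ bounds the total weight by $O(B^4d^2\iota^2\sqrt Ue^B)$.

The other records have $\omega_i\le v_i(\theta_t)\le e\,v_i(\theta^\star)$. They therefore satisfy the hypothesis of Lemma 3 with $e\alpha$. The exceptional ones contribute $O(B^3d^2\iota^2)$. By Cauchy–Schwarz, the rest contribute $O(\sqrt{T\alpha d\iota})=O(d\iota\sqrt{BT})$. ∎

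### C.2 Proof of Corollary 11

**Softmax bandits.** In each round, choose the action and the parameter $\theta_t\in\mathcal C_t$ that jointly maximize the expected reward. When $\theta^\star\in\mathcal C_t$, the regret of the round is at most $\mathrm{TV}(p_t(\theta_t),p_t(\theta^\star))$. Theorem 10 gives the upper bound.

For the lower bound, associate with each feature vector $x$ an action with $U$ outcomes. One outcome has feature $x$ and reward $1$. The other $U-1$ have feature $-x$ and reward $0$. The log-odds of reward $1$ are $\langle2\theta^\star,x\rangle-\log(U-1)$, and the identity of a zero-reward outcome carries no information. This is the model of Section 2 with $K=1$, norm bound $2B$ and $b=\log(U-1)\in[0,2B]$. Theorem 7 applies with $\rho=1$ and $\kappa_0=(U-1)e^{2B}$.

**MNL transitions.** Keep a confidence set $\mathcal C_{t,h}$ for each step $h$. In episode $t$, choose the parameters $\theta_{t,h}\in\mathcal C_{t,h}$ and the policy that jointly maximize the value of the initial state.

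Let $\Delta_{t,h}$ be the total variation distance between the transitions under $\theta_{t,h}$ and $\theta_h^\star$, at the state and action visited at step $h$ of episode $t$. Suppose all the confidence sets of episode $t$ contain the true parameters. By optimism and the simulation lemma, the regret of the episode is then at most $H\sum_h\mathbb E[\Delta_{t,h}\mid\text{past episodes}]$.

Theorem 10, applied to each step separately, gives $\mathbb E\sum_t\Delta_{t,h}=\tilde O(d\sqrt T+d^2\sqrt Ue^B)$. The probability that some confidence set ever misses its true parameter is at most $H/T$, which adds at most $H^2$ to the expected regret. Summing over $h$ completes the proof. ∎
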